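# Rayleigh–Bénard Backstepping with the Fewest Fredholm Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linearized Rayleigh–Bénard layer, momentum and heat diffuse at rates whose ratio is the Prandtl number, and each contributes a sequence of eigenvalues. Fredholm backstepping uncouples the two fields and shifts both sequences. The existing design uses two Fredholm inputs per wavenumber, that is, two complex inputs acting on infinitely many modes. We find the least number of such inputs that makes the closed loop similar to the uncoupled, shifted target. For a rational horizontal period and generic positive shifts, at every Rayleigh number, a finite band of nonzero wavenumbers needs one Fredholm input in total if the Prandtl number is rational, and exactly two for almost every Prandtl number. The one-input Prandtl numbers form a null set of Hausdorff dimension one. At a single wavenumber we give the exact criterion, and show that for almost all diffusivities the number stays at two however many diffusing scalars the fluid carries. With no shifts, the wall temperature alone uncouples the fields at every rational Prandtl number, for generic wavenumber and Rayleigh number, and fails to do so at almost every Prandtl number.

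## I. Introduction

### A. Problem

A fluid layer heated from below has two diffusing fields, velocity and temperature, and buoyancy couples them into an instability. Krstic and Lavretsky [1] remove the coupling by feedback at the upper plate. Up to finitely many poles, their closed loop is similar to a Stokes equation and a heat equation, each with its whole spectrum shifted to the left.

Two wall inputs at each wavenumber act on infinitely many modes in that design. The reason given is that velocity and thermal eigenvalues come close in pairs, and [1] concludes that the layer needs two such Fredholm inputs. No lower bound is proved there. We ask how many inputs the target requires.

The distance between a high velocity eigenvalue and a high thermal eigenvalue is essentially $\pi^2(m^2-\Pr k^2)$, with integers $m$ and $k$, plus an offset produced by the no-slip walls. The count therefore depends on the values of a binary quadratic form. They are discrete for rational $\Pr$ and dense for almost every $\Pr$, so the count changes within every interval of Prandtl numbers.

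The question concerns similarity to the target. A decay rate alone can be assigned by moving finitely many modes.

### B. Literature

Fredholm backstepping, as developed by Coron and Lü [4], extends Brunovský's feedback equivalence [9] to PDEs. A second input is known to be forced by double eigenvalues, for the periodic heat equation [5] and the Kuramoto–Sivashinsky equation [8]. The general theorems of Hayat and Loko [6] and of Gagnon, Hayat, Marx, Xiang and Zhang [7] split the spectrum into sequences with growing gaps and give each sequence an input.

Among fluid plants, one Fredholm input serves the Poiseuille channel [2], which has one sequence. Krstic and Munteanu [3] observe that a scalar design for a two-phase channel would require restrictions on near-resonances, and use two inputs. Our construction of closed-loop eigenvectors cluster by cluster is adapted from [1], [3]. Infinite pole assignment goes back to Sun [10], and Lasiecka and Triggiani [11] show by example that spectrality can be lost when the gap vanishes.

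Diophantine conditions on a diffusivity ratio are familiar from the null controllability of coupled heat equations by one control [12], [13]. There the unfavorable ratios form a null set, whereas here the favorable ones do. Our dimension argument is in the spirit of Kleinbock and Weiss [16], who study binary forms whose values avoid prescribed numbers.

### C. Contributions

- *The least number of Fredholm inputs.* At one wavenumber, for positive shifts and a simple target spectrum, we determine it for all Rayleigh and Prandtl numbers. For $M$ wavenumbers, a rational period and generic shifts, the $2M$ inputs of [1] are replaced by one for rational $\Pr$ and by two for every $\Pr$. Two is optimal for almost every $\Pr$.
- *What heating achieves alone.* Wall temperature is the classical actuator for convection [14]. It cannot shift the velocity spectrum. For the target with no velocity shift and almost any thermal shift, we give an arithmetic condition under which it suffices. The condition is also necessary, except at three Prandtl numbers at most.

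Two technical steps are behind these results.

- *Inputs are counted without a gap condition.* For the class of parabolic plants in Section V, a generic common shift requires exactly as many inputs as there are eigenvalues that coalesce at infinity.
- *The target is reached exactly.* In [1] finitely many poles may have to be displaced to make the transformation invertible. We assign the tail first and the low modes last, and displace none.

## II. Rayleigh–Bénard layer and its Fredholm inputs

At a wavenumber $\alpha>0$, put $\triangle=\partial_{yy}-\alpha^2$ and $w=\Pr\,\mathrm{Ra}\,\alpha^2$. The wall-normal velocity and the temperature deviation satisfy
$$
\begin{gathered}
\triangle V_t=\Pr\triangle^2V-w\theta,\qquad \theta_t=\triangle\theta+V,\\
(V,V_y,\theta)(0)=0,\qquad (V,V_y,\theta)(1)=(V_c,-i\alpha U_c,T_c).
\end{gathered}\tag{1}
$$

We recall the operator form and the spectra from [1, Props. 1, 2 and Thm. 2]. Let $\mathcal X=H^1_0\times L^2$ have the squared norm $\|V\|_\alpha^2+w\|\theta\|^2$, where $\|V\|_\alpha^2=\|V_y\|^2+\alpha^2\|V\|^2$. Unmarked norms and inner products are those of $L^2(0,1)$ for functions and of $\mathcal X$ for states.

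With $h_\alpha=\sinh\alpha y/\sinh\alpha$, the state $X=(V-V_ch_\alpha,\theta)$ and the input $u=(V_c,U_c,T_c)$ obey
$$
\dot X=\mathcal AX+Bu,\qquad \mathcal A=\mathcal S+\mathcal K,\qquad \mathcal S=\operatorname{diag}(S_\alpha,\triangle).\tag{2}
$$
Here $S_\alpha=\Pr\triangle^{-1}\triangle^2$ is the clamped Stokes operator, $\triangle^{-1}$ is the Dirichlet inverse, and $\mathcal K(V,\theta)=(-w\triangle^{-1}\theta,V)$. Both $\mathcal A$ and $\mathcal S$ are self-adjoint. For real $Y=(\zeta,\vartheta)\in\mathcal D(\mathcal S)$, $\langle Bu,Y\rangle=b[Y]u$ with the row
$$
b[Y]=\Big(\Pr\alpha\coth\alpha\,\zeta''(1)-\frac{\Pr\alpha\,\zeta''(0)}{\sinh\alpha}+w\langle\vartheta,h_\alpha\rangle,\ \ i\alpha\Pr\zeta''(1),\ \ -w\vartheta'(1)\Big).\tag{3}
$$
This row vanishes on no eigenvector of $\mathcal A$.

We number the Stokes modes from $k=2$. Let $t_k=\tanh(\alpha/2)$ for even $k$ and $t_k=\coth(\alpha/2)$ for odd $k$. The eigenvalues of $\mathcal S$ are
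$$
\lambda_k=-\Pr(\sigma_k^2+\alpha^2),\qquad \sigma_k=k\pi-2\arctan\frac{\alpha t_k}{\sigma_k},\qquad \delta_m=-\pi^2m^2-\alpha^2 .\tag{4}
$$
The thermal modes are multiples of $\sin m\pi y$, and the normalized Stokes modes are
$$
e_k=n_k(\phi-\eta),\qquad \phi=\cos\sigma_ky-\frac{\alpha t_k}{\sigma_k}\sin\sigma_ky,\qquad \eta=\cosh\alpha y-t_k\sinh\alpha y .\tag{5}
$$
Both $\phi$ and $\eta$ have parity $(-1)^k$ about $y=\frac12$. Put $Q_k=\sigma_k^2+\alpha^2$. Since $e_k$ is clamped, $\triangle e_k=-n_kQ_k\phi$ and $\triangle\eta=0$, we have
$$
\langle\phi,\eta\rangle=0,\qquad n_k^2Q_k\|\phi\|^2=1,\qquad \|\phi\|^2=\tfrac12+O(1/k).\tag{6}
$$
Thus $\|e_k\|=O(1/k)$ and $|e_k''(0)|=|e_k''(1)|\asymp k$. In particular $\mathcal K$ is Hilbert–Schmidt. By (4),
$$
\lambda_k-\delta_m=\pi^2(m^2-\Pr k^2)+\gamma_k+O(k^{-2}),\qquad \gamma_k=4\Pr\alpha t_k+(1-\Pr)\alpha^2 .\tag{7}
$$

The target is $\widetilde{\mathcal S}=\operatorname{diag}(S_\alpha-q_1,\triangle-q_2)$. We call it *simple* if its spectrum is simple. This is assumed in [1] and excludes countably many values of $q_1-q_2$. We write $\tilde e_j$ for the normalized uncoupled modes, $\varsigma_j$ and $\nu_j$ for their eigenvalues in $\mathcal S$ and $\widetilde{\mathcal S}$, and $|j|$ for the index $k$ or $m$.

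The *band* is the direct sum of the plants at $\alpha_l=2\pi l/L$, $l=1,\dots,M$, with their $3M$ inputs. Negative wavenumbers receive the conjugate gains, so a complex input is a pair of real signals.

**Definition 1 (Fredholm inputs).** A bounded feedback $K$ *reaches the target* if $\mathcal A+BK$, on its natural domain, equals $R\widetilde{\mathcal S}R^{-1}$ for a bounded, boundedly invertible $R$. The vectors $\psi_j=R\tilde e_j$ and $c_j=K\psi_j$ then satisfy
$$
(\nu_j-\mathcal A)\psi_j=Bc_j .\tag{8}
$$
The target is reached *with $r$ Fredholm inputs* if $\operatorname{dist}(c_j,E)=o(1/|j|)$ for a subspace $E$ of inputs of dimension at most $r$.

Shifting the $j$-th mode takes an input of order $1/|j|$, which explains the threshold. The low-mode gains of [1] are $O(|j|^{-2})$ on $\psi_j$ by (8), so they go uncounted here as they do there. In our constructions $c_j\in E$ for all but finitely many $j$.

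## III. Input count and main results

### A. Least number of Fredholm inputs

Let $\mathcal G$ be the set of $\Pr>0$ such that the continued fraction of $\sqrt{\Pr}$ contains every finite word of positive integers. It is residual and has full measure.

**Theorem 1 (A band needs one Fredholm input at rational Prandtl numbers and two at almost all).** *Fix a rational $L>0$, $M\ge1$, $\mathrm{Ra}>0$ and $q_1,q_2>0$. Consider the Prandtl numbers for which the target is simple at each wavenumber, and let $N$ be the least number of Fredholm inputs that reaches it on the band.*

*(i) If $\Pr$ is rational, then $N=1$, provided $q_1-q_2$ avoids a closed discrete set. That set depends only on $\Pr,L,M$ and does not contain $0$.*

*(ii) Always $N\le2$, and $N=2$ for $\Pr\in\mathcal G$.*

*(iii) The Prandtl numbers with $N=1$ have Hausdorff dimension one in every open interval.*

At a single wavenumber no rationality is needed. Let $\Omega$ be the set of finite limit points of $\lambda_k-\delta_m$ as $k,m\to\infty$.

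**Theorem 2 (One input suffices exactly when neither spectrum coalesces).** *Fix $\alpha,\Pr,\mathrm{Ra}>0$ and a simple target with $q_1,q_2>0$.*

*(i) The two Fredholm inputs $U_c,T_c$ reach the target, with $R-I$ Hilbert–Schmidt.*

*(ii) One Fredholm input reaches it if and only if $0\notin\Omega$ and $q_1-q_2\notin\Omega$.*

*(iii) If these two conditions hold and $\mathcal A$ has simple spectrum, then $K$ can be taken of rank one, low modes included.*

A layer with several diffusing scalars, such as heat and solutes, obeys
$$
\triangle V_t=\Pr\triangle^2V-\sum_{i=1}^Jw_i\theta_i,\qquad \theta_{i,t}=d_i\triangle\theta_i+V,\tag{9}
$$
with $d_i>0$ and $w_i\ne0$ of either sign. Each $\theta_i$ vanishes at $y=0$ and is actuated at $y=1$. The target uncouples and shifts all $J+1$ fields.

**Theorem 3 (Two Fredholm inputs serve any number of scalars).** *Fix $J\ge1$. For almost every $(\Pr,d_1,\dots,d_J)$, at every $\alpha>0$ and for all nonzero $w_i$, the least number of Fredholm inputs that takes (9) to a simple target with positive shifts is two.*

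In these constructions $R$ is a Hilbert–Schmidt perturbation of an isomorphism that is block diagonal in the uncoupled basis, with blocks of bounded size. The narrower form used in [1], identity plus integral operator, is claimed only in Theorem 2(i).

### B. What the wall temperature achieves alone

We say that *heating reaches the target* if some $K$ reaches it with $c_j$ a multiple of $(0,0,1)$ for all but finitely many $j$. Let $\Omega_i$ be the set of finite limit points of $\lambda_k-\delta_m$ along $k\equiv m\equiv i \pmod 2$. We use the condition
$$
\sum_m m^{-4}\operatorname{dist}\big(\delta_m-q_2,\{\lambda_k\}\big)^{-2}<\infty .\tag{10}
$$
It holds for almost every $q_2$ at fixed $\Pr$, and for almost every $\Pr$ at fixed $q_2$ (Lemma 3).

**Theorem 4 (Heating uncouples the fields under an arithmetic condition).** *Consider one wavenumber $\alpha>0$, with $\Pr,\mathrm{Ra}>0$ and $q_1,q_2\ge0$.*

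*(i) If $q_1>0$, heating does not reach the target.*

*(ii) Let $q_1=0$ and assume (10). Heating reaches the target if $\Pr=1$, or if*
$$
0\notin\Omega_i\quad\text{and}\quad 4\alpha t_i\notin\Omega_i,\qquad i=0,1 .\tag{11}
$$
*For $\Pr\ne1$, (11) is also necessary, except possibly at two values of $\Pr$, which depend on $\alpha$ and lie below $2/3$.*

*(iii) Let $\Pr$ be rational. For $\alpha$ outside a countable set, and $\mathrm{Ra}$ outside a countable set depending on $\alpha$, a bounded feedback with $U_c=V_c=0$ makes the closed loop similar to $\mathcal S$. At $\Pr=1$ no $\alpha$ is excluded.*

*(iv) Given $\alpha,q_1,q_2$, for almost every $\Pr$ heating reaches the target at no Rayleigh number.*

Theorems 1–3 are proved in Section V and Theorem 4 in Section VI.

## IV. Examples

*Unit Prandtl number.* By (7), $\Omega=\{4\alpha\tanh\frac\alpha2,\ 4\alpha\coth\frac\alpha2\}$. Every high eigenvalue belongs to a pair, which is the case that motivates two inputs in [1]. The pairs never close, so one input suffices unless $q_1-q_2$ equals one of these two numbers.

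*The layer simulated in [1].* It has $\Pr=7$ and $L=4.032$, both rational, and $23$ actuated wavenumbers at $\mathrm{Ra}=10^6$. The full design of [1] has $46$ Fredholm inputs on this band, and Theorem 1 has one.

At $\alpha=4\pi/L$, the offset $\gamma_k$ is about $21.58$ for even $k$ and $37.08$ for odd $k$. The values $m^2-7k^2=-2$ and $-4$ would give gaps of about $1.84$ and $2.40$, but neither is a square modulo $7$. The value $-3$ is taken at $(m,k)=(2,1)$ and $(5,2)$, and is preserved by $(m,k)\mapsto(127m+336k,\,48m+127k)$. The points of $\Omega$ nearest to zero are therefore about $7.47$ and $-8.03$. For almost every Prandtl number near $7$, $\Omega$ is the whole real line.

## V. Fredholm design on limit blocks

### A. How to read this section

This section works toward Theorem 5, an input count for a class of plants containing those of Theorems 1–3. Section V-B describes the high spectrum by finite matrices. Section V-C gives the lower bound, Section V-D the construction, and Section V-E the arithmetic. Supporting proofs are in the Appendix.

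*An LTI ODE analogy.* Take $\dot x=\operatorname{diag}(0,\varepsilon)x+(1,1)^\top u$ and assign the poles $\nu_1,\nu_2$. The closed-loop eigenvectors are $(1/\nu_i,\,1/(\nu_i-\varepsilon))$, and their determinant has the factor $\varepsilon(\nu_1-\nu_2)$. The layer contains infinitely many such systems, all of which must be transformed with uniform bounds. Uniformity is lost when one of the two gaps tends to zero. A gap that merely stays bounded does no harm.

### B. Abstract plant and limit blocks

We assume the following.

- **(A1)** $\mathcal S$ has an orthonormal eigenbasis $\tilde e_j$, $j=(f,k)$, made of $p$ sequences $f=1,\dots,p$. Its eigenvalues are real, with $\varsigma_j=-d_f\pi^2k^2+O(1)$ and $d_f>0$. The target poles are $\nu_j=\varsigma_j-q_f$, and $|j|=k$.
- **(A2)** $\mathcal A=\mathcal S+\mathcal K$, with $\mathcal K$ Hilbert–Schmidt and not necessarily self-adjoint.
- **(A3)** The rows $b_j$ of $B$ in this basis are $O(|j|)$. Each sequence has an input whose coefficients have modulus $\asymp|j|$ on that sequence and vanish on the others.
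- **(A4)** $B^*$ annihilates no eigenvector of $\mathcal A^*$.

By Section II, the band satisfies these with $p=2M$. Below, $s$ is large and negative and $\rho=\sqrt{|s|}$.

**Lemma 1 (Wall sums are bounded, and a basis of eigenvectors determines the closed loop).**

*(i) For $g>0$,*
$$
\sum_{|s-\varsigma_j|\ge g}\frac{|j|^2}{|s-\varsigma_j|^2}\le C\Big(1+\frac{\rho^2}{g^2}\Big).\tag{12}
$$

*(ii) If $\varepsilon_j=o(1/|j|)$ and $s\to-\infty$ while staying a fixed distance from $\{\nu_j\}$, then $\rho^2\sum_j\varepsilon_j^2|s-\nu_j|^{-2}\to0$.*

*(iii) For bounded $K$, large positive numbers lie in the resolvent set of $\mathcal A+BK$, and its adjoint is $\mathcal A^*+K^*B^*$ on $\mathcal D(\mathcal S)$. If a Riesz basis $(\psi_j)$ solves (8) with $\sum|c_j|^2<\infty$, then $K\psi_j=c_j$ defines a feedback that reaches the target.*

**Definition 2 (Limit blocks).** Let $s\to-\infty$ along a sequence. After extraction, each sequence $f$ either has an eigenvalue with $\varsigma_j-s\to\ell_f\in\mathbb R$, or its distance from $s$ tends to infinity. Over the $f$ of the first kind, the *limit block* is $\Lambda=\operatorname{diag}(\ell_f)$ and its target is $\widetilde\Lambda=\operatorname{diag}(\ell_f-q_f)$.

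### C. Lower bound

**Proposition 1 (Coalescing eigenvalues need one input each).** *Suppose that, along a sequence $s\to-\infty$, some $r+1$ of the $\varsigma_j$ are within $o(1)$ of $s$ while all the $\nu_j$ stay a fixed distance from $s$. Then $r$ Fredholm inputs do not reach the target. The same holds with $\varsigma$ and $\nu$ exchanged.*

*Proof.* Suppose they do, with $R$ and $E$ as in Definition 1. Choose a unit vector $Y$ in the span of the $r+1$ modes with $B^*Y\perp E$. Then $Y\rightharpoonup0$, so $\mathcal K^*Y\to0$ and $(s-\mathcal A^*)Y\to0$. Also $|B^*Y|\le C\rho$. Pairing (8) with $Y$ gives
$$
(s-\nu_j)\langle\psi_j,Y\rangle=\langle\psi_j,(s-\mathcal A^*)Y\rangle-\langle c_j,B^*Y\rangle .
$$
Divide by $s-\nu_j$ and sum the squares:
$$
\|R^*Y\|\le C\|(s-\mathcal A^*)Y\|+C\rho\Big(\sum_j\frac{\operatorname{dist}(c_j,E)^2}{|s-\nu_j|^2}\Big)^{1/2}.\tag{13}
$$
The right side tends to zero by Lemma 1(ii), contradicting the invertibility of $R$.

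In the exchanged case, choose a unit $y$ in the span of the $r+1$ target modes with $KRy\perp E$, and put $x=Ry$. Then $|Kx|=o(1/\rho)$, $x\rightharpoonup0$, and
$$
(s-\mathcal S)x=R(s-\widetilde{\mathcal S})y+\mathcal Kx+BKx .
$$
The resolvent $(s-\mathcal S)^{-1}$ is bounded, and $\|(s-\mathcal S)^{-1}B\|\le C\rho$ by (12). Hence $x\to0$, again a contradiction. ∎

With positive shifts at least one Fredholm input is always needed: place $s$ at the largest entry of a nonempty limit block and take $r=0$.

### D. Construction

A *wiring* is a linear map $\Gamma$ from $\mathbb C^r$ to the inputs such that $b_j\Gamma=\beta_jP_f$ for large $j=(f,k)$, with fixed rows $P_f$ and scalars $|\beta_j|\asymp|j|$. The $p\times r$ matrix $P$ is its *pattern*. By (A3), every matrix is a pattern. Let $P_\Lambda$ consist of the rows that occur in the limit block $\Lambda$.

**Proposition 2 (Assigning the limit blocks assigns the tail).** *Suppose that for every limit block the pair $(\Lambda,P_\Lambda)$ is controllable and $\Lambda+P_\Lambda F$ is similar to $\widetilde\Lambda$ for some $F$. Then (8) has solutions for all but finitely many $j$, with*
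$$
c_j\in\operatorname{ran}\Gamma,\qquad |c_j|\le C/|j|,\qquad \sum_j\|\psi_j-D\tilde e_j\|^2<\infty .
$$
*Here $D$ is a block-diagonal isomorphism with blocks of size at most $p$. If $P=I$, one can take $D=I$.*

*Proof.* *Clusters.* Choose $\epsilon>0$ so that consecutive high values of $\sqrt{|\varsigma_j|}$ in each sequence differ by more than $p\epsilon$. Join two indices when these values differ by at most $\epsilon$. Each high connected component $G$ then has at most one element from each sequence.

Let $\rho_G$ be one of the values $\sqrt{|\varsigma_j|}$ on $G$. Let $\Lambda_G$ and $\widetilde\Lambda_G$ be the diagonal matrices of the $\varsigma_j$ and $\nu_j$ on $G$, and let $B_G$ have the rows $b_j\Gamma/\rho_G$. We claim that on all but finitely many clusters
$$
D_G\widetilde\Lambda_G-\Lambda_GD_G=B_GC_G\tag{14}
$$
has solutions with $D_G$, $D_G^{-1}$ and $C_G$ uniformly bounded.

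It suffices to find such solutions along a subsequence of any sequence of distinct clusters. Extract so that the same sequences $f$ occur, $B_G$ converges, and all differences $\varsigma_i-\varsigma_j$ converge in $[-\infty,\infty]$. The finite limits split $G$ into classes, and each class tends to a limit block after a translation.

On a class, the limit $B_\infty$ of the input rows is $P_\Lambda$ multiplied on the left by an invertible diagonal matrix. That matrix commutes with $\Lambda$, so the hypothesis also holds for $B_\infty$. Consider the linear map
$$
(D,C)\mapsto D\widetilde\Lambda-\Lambda D-B_\infty C .
$$
By the similarity, its kernel contains a pair with $D$ invertible. By the Hautus test, applied to each column, it is onto. Kernels of surjective maps vary continuously, so the equations on the class have solutions converging to this pair.

These solutions define $C_G$ and the diagonal blocks of $D_G$. For $i$ and $j$ in different classes, (14) is solved by $(D_G)_{ij}=(B_GC_G)_{ij}/(\nu_j-\varsigma_i)$, which tends to zero. This proves the claim. If $P=I$, then $B_G$ has a bounded right inverse and $D_G=I$ serves. Let $D$ be the direct sum of the $D_G$, extended by the identity on the low modes.

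*Uncoupled eigenvectors.* For $j\in G$, let $z_j$ be the $j$-th column of $C_G/\rho_G$, and put
$$
\psi_j^0=D\tilde e_j+\sum_{i\notin G}\frac{b_i\Gamma z_j}{\nu_j-\varsigma_i}\,\tilde e_i .
$$
Then $(\nu_j-\mathcal S)\psi_j^0=B\Gamma z_j$. The denominators have modulus at least $\epsilon\rho_G/2$, so by (12) the sum has norm $O(1/|j|)$. The map $\tilde e_j\mapsto\psi_j^0$ is therefore bounded, and $\sum\|\mathcal K\psi_j^0\|^2<\infty$ by (A2).

*Coupling.* For all sufficiently negative $s$,
$$
\|Y\|\le C\big(\|(s-\mathcal A^*)Y\|+\rho^{-1}|\Gamma^*B^*Y|\big),\qquad Y\in\mathcal D(\mathcal S).\tag{15}
$$
Otherwise there are $s\to-\infty$ and unit vectors $Y$ for which the bracket tends to zero. Then $(s-\mathcal S)Y$ is bounded, so $Y\rightharpoonup0$, and therefore $(s-\mathcal S)Y\to0$.

Extract a limit block. The part of $Y$ outside it tends to zero, and contributes $o(\rho)$ to $B^*Y$ by (12) and Cauchy–Schwarz. The part inside has a limit point $y$ with $|y|=1$, $\Lambda y=0$ and $B_\infty^*y=0$. This contradicts controllability and proves (15).

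By duality, (15) gives for every $x_0\in\mathcal X$ a solution of $(s-\mathcal A)x-B\Gamma z=x_0$ with $\|x\|+\rho|z|\le C\|x_0\|$. Take $s=\nu_j$ and $x_0=\mathcal K\psi_j^0$. Then $\psi_j=\psi_j^0+x$ and $c_j=\Gamma(z_j+z)$ have the stated properties. ∎

**Lemma 2 (The low modes are assigned last, and exactly).**

*(i) Let the target be simple. Suppose (8) is solved for all but finitely many $j$, with $\sum|c_j|^2<\infty$, and the map $\tilde e_j\mapsto\psi_j$ is an isomorphism plus a compact operator. Then some feedback reaches the target and retains all but finitely many of the pairs $(\psi_j,c_j)$. Of (A3), only $b_j=O(|j|)$ is needed.*

*(ii) For the pairs of Proposition 2, the same holds if the plant is a finite direct sum of plants satisfying (A1)–(A4), each with a simple target.*

*Proof.* (i) For a large finite set $\mathcal J$, the vectors $\psi_j$, $j\notin\mathcal J$, form a Riesz basis of a closed subspace $\mathcal M$. The map has Fredholm index zero, so $Z=\mathcal M^\perp$ has dimension $|\mathcal J|$.

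Define $K_1\psi_j=c_j$ on $\mathcal M$ and $K_1=0$ on $Z$. The resolvent of $\mathcal A+BK_1$ preserves $\mathcal M$, so its adjoint maps $Z$ bijectively onto itself. Thus $Z\subset\mathcal D(\mathcal S)$, and $Z$ is invariant under $\mathcal A^*+K_1^*B^*$.

On $Z$ this operator is observable from $B^*$, because an eigenvector in $\ker B^*$ would violate (A4). Finite-dimensional pole placement gives $K_2^*$, with range in $Z$, such that $\mathcal A^*+(K_1+K_2)^*B^*$ has on $Z$ the eigenvalues $\nu_j$, $j\in\mathcal J$.

The feedback $K=K_1+K_2$ agrees with $K_1$ on $\mathcal M$. Its closed-loop resolvent at a large $z$ has the eigenvalues $(z-\nu_j)^{-1}$, $j\in\mathcal J$, on $\mathcal X/\mathcal M$. They are distinct and lie outside its spectrum on $\mathcal M$. The eigenvectors in the quotient therefore lift to eigenvectors in $\mathcal X$, which complete the Riesz basis. Apply Lemma 1(iii).

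(ii) Apply Proposition 2 with $P=I$, and then (i), to each summand. This reaches the target with some $R_1$ such that $R_1-I$ is Hilbert–Schmidt. Let $R_2\tilde e_j=\psi_j$, and let $\Pi$ project onto the low modes and finitely many whole clusters. Put
$$
R=R_1\Pi+R_2(I-\Pi)=R_1\big[\Pi+D(I-\Pi)\big]+(R_2-R_1D)(I-\Pi).
$$
The first term has an inverse bounded independently of $\Pi$. The second tends to zero in norm as $\Pi\uparrow I$, since $R_2-R_1D$ is compact. So $R$ is eventually invertible, and its columns solve (8) with square-summable inputs. ∎

**Theorem 5 (The input count is the multiplicity of the spectrum at infinity).** *Assume (A1)–(A4), simple spectrum of $\mathcal S$, and a common shift $q_f=q>0$. Let $\mu$ be the largest multiplicity of an entry of a limit block. Then $\mu$ Fredholm inputs reach the target. Except for at most $p-\mu$ values of $q$, fewer do not.*

*Proof.* Take a $p\times\mu$ Vandermonde pattern, so that any $\mu$ rows are independent. Every $(\Lambda,P_\Lambda)$ passes the Hautus test. It has the same controllability indices as $(\Lambda-q,P_\Lambda)$, and controllable pairs with equal indices are feedback equivalent [9]. Proposition 2 and Lemma 2 apply.

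Conversely, take a limit block with $\mu$ zero entries. Proposition 1 applies with $r=\mu-1$ unless $q$ equals one of the other entries. ∎

### E. Arithmetic and proofs of Theorems 1–3

**Lemma 3 (Typical sequences meet in pairs and not in triples).**

*(i) $\mathcal G$ is residual and has full measure. For $\Pr\in\mathcal G$, every real number is a limit of $m^2-\Pr k^2$ along even $k,m\to\infty$.*

*(ii) For almost every $(d_1,\dots,d_p)$, every limit block has at most two entries.*

*(iii) Condition (10) holds for almost every $q_2$ at fixed $\Pr$, and for almost every $\Pr$ at fixed $q_2$.*

**Lemma 4 (Finitely many limits are avoided on a set of full dimension).** *Let $u_i$ be finitely many $C^1$ functions on a nondegenerate compact interval. The set of $x$ such that no $u_i(x)$ is a limit point of $k(m-kx)$, for integers $m$ and $k\to\infty$, has Hausdorff dimension one.*

*Proof of Theorem 2.* Part (i) is Proposition 2 with $P=I$, followed by Lemma 2(i).

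For (ii), if $0\in\Omega$, apply Proposition 1 at $s=\delta_m$. The nearby target poles tend to $s-q_1$ and $s-q_2$, so they stay away from $s$. If $q_1-q_2\in\Omega$, apply the exchanged case at $s=\delta_m-q_2$.

If neither holds, every $\Lambda$ and every $\widetilde\Lambda$ has distinct entries. The pattern $(1,1)^\top$ is then controllable, and pole placement gives the required similarity. Proposition 2 and Lemma 2(i) conclude.

For (iii), by (3) every vector $\Gamma\in\mathbb C^3$ near $(0,1,1)$ is a wiring with this pattern. Choose it outside the countably many planes $b[X]\Gamma=0$, where $X$ runs over an eigenbasis of $\mathcal A$. Then $B\Gamma$ satisfies (A4), and Lemma 2(i) applies with $B\Gamma$ in place of $B$. ∎

*Proof of Theorem 1.* Write $\alpha_l=\pi r_l$, with $r_l$ rational. The numbers $t_k(\alpha_l)$ lie in the field $\mathbb F=\mathbb Q(e^{2\pi/L})$. By Nesterenko's theorem [15], $\pi$ and $e^\pi$ are algebraically independent. Hence
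$$
\pi^2a+\pi a'=0,\quad a\in\mathbb Q,\ a'\in\mathbb F\quad\Longrightarrow\quad a=a'=0 .\tag{16}
$$

The thermal entries of a limit block share the index $m$ and differ by $\alpha_l^2-\alpha_{l'}^2\ne0$. Its Stokes entries share the index $k$ and differ by $\Pr$ times
$$
\pi^2(r_{l'}^2-r_l^2)+4\pi\big(r_lt_k(\alpha_l)-r_{l'}t_k(\alpha_{l'})\big),
$$
which is nonzero by (16). A Stokes entry and a thermal entry differ by a limit of
$$
\pi^2\big(m^2-\Pr k^2-\Pr r_l^2+r_{l'}^2\big)+4\pi\Pr r_l\,t_k(\alpha_l).\tag{17}
$$

(i) For rational $\Pr$, the values (17) form a closed discrete set, which misses $0$ by (16). If it also misses $q_1-q_2$, then all $\Lambda$ and $\widetilde\Lambda$ have distinct entries. Apply Proposition 2 with the pattern $(1,\dots,1)^\top$, and then Lemma 2(ii).

(ii) Wire every $U_c$ to one signal and every $T_c$ to another. Each limit block splits into two single-input systems with distinct eigenvalues and distinct target poles. Hence $N\le2$.

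Now let $\Pr\in\mathcal G$, and let $l$ maximize $4\alpha_lt_0(\alpha_l)-\alpha_l^2$. By Lemma 3(i), $\lambda_k(\alpha_l)-\delta_m(\alpha_1)\to0$ along some even $k,m$. Put $s=\delta_m(\alpha_1)$. Every uncoupled eigenvalue at bounded distance from $s$ is at most $s+o(1)$, so the target poles stay away from $s$. Proposition 1 gives $N\ge2$.

(iii) Put $x=\sqrt{\Pr}$. When $m^2-x^2k^2$ stays bounded, it equals $2x\,k(m-kx)+o(1)$. So (17) can tend to $0$ or to $q_1-q_2$ only if $k(m-kx)$ tends to one of finitely many smooth functions of $x$. Lemma 4 excludes this on a set of dimension one. After removing the countably many $\Pr$ for which a target is not simple, the construction in (i) applies. ∎

*Proof of Theorem 3.* In the squared norm $\|V\|_\alpha^2+\sum|w_i|\|\theta_i\|^2$, (A1)–(A3) hold as in Section II. The first entry of (3) now ends in $\sum|w_i|\langle\vartheta_i,h_\alpha\rangle$, and the scalar inputs have the coefficients $-|w_i|d_i\vartheta_i'(1)$. An eigenvector of $\mathcal A^*$ solves
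$$
\Pr\triangle^2\zeta-\lambda\triangle\zeta=\sum|w_i|\vartheta_i,\qquad d_i\triangle\vartheta_i-\lambda\vartheta_i=-\operatorname{sgn}(w_i)\zeta .
$$
Integrating the first equation against $h_\alpha$ shows that the first wall coefficient is $\Pr\zeta'''(1)$. If all wall coefficients vanish, so do all Cauchy data at $y=1$. This argument, taken from [1], gives (A4).

By Lemma 3(ii), for almost all diffusivities the limit blocks have at most two entries. Take a two-column pattern with pairwise independent rows. Then every $P_\Lambda$ has full row rank, and Proposition 2 and Lemma 2(i) apply.

Almost always $\Pr/d_1\in\mathcal G$ as well. The Stokes sequence and that of $\theta_1$ then produce the limit block $\operatorname{diag}(0,0)$, and Proposition 1 excludes one input. ∎

## VI. Closed loop under heating alone

The wall temperature reaches the velocity modes only through buoyancy, so the limit blocks are not controllable from it. We solve (8) directly. For large negative $\nu$, let $\lambda_k$ be a nearest Stokes eigenvalue, and put
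$$
\kappa=\sqrt{-\nu-\alpha^2},\qquad s_\kappa=\sin\kappa y,\qquad (HV)(y)=-\frac1\kappa\int_0^y\sin\kappa(y-y')\,V(y')\,dy' .
$$

**Lemma 5 (A heated eigenvector is determined by one scalar equation).** *The solutions of $(\nu-\mathcal A)\psi=B(0,0,c)^\top$ correspond to the pairs $(a,v)\in\mathbb C^2$ with*
$$
(\nu-\lambda_k)v=w(a\chi_1+v\chi_2),\tag{18}
$$
*where $\chi_1=\langle s_\kappa,e_k\rangle+O(k^{-5})$ and $\chi_2=\langle He_k,e_k\rangle+O(k^{-6})$. Up to errors $O((|a|+|v|)k^{-2})$, we have $\psi=(ve_k,as_\kappa)$ and $c=a\sin\kappa$.*

*Proof.* The thermal equation is $\theta''+\kappa^2\theta=-V$ with $\theta(0)=0$ and $\theta(1)=c$. Thus $\theta=as_\kappa+HV$. The velocity equation says that $V=ve_k+W\theta$ and $(\nu-\lambda_k)v=w\langle\theta,e_k\rangle$, where
$$
W\theta=w\sum_{i\ne k}\frac{\langle\theta,e_i\rangle}{\nu-\lambda_i}\,e_i .
$$
Since $|\nu-\lambda_i|\ge\frac12|\lambda_k-\lambda_i|$,
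$$
\sum_{i\ne k}\frac{\|e_i\|^2}{|\nu-\lambda_i|^2}\le C\sum_{i\ne k}\frac1{i^2(k^2-i^2)^2}\le Ck^{-4}.
$$
Hence $\|W\theta\|_\alpha\le Ck^{-2}\|\theta\|$. Integration by parts gives $|\langle s_\kappa,V\rangle|\le\|V\|_\alpha/\kappa$ on $H^1_0$, so $\sum|\langle s_\kappa,e_i\rangle|^2\le\kappa^{-2}$. By Cauchy–Schwarz, $\|Ws_\kappa\|\le Ck^{-3}$.

The norm of $H$ from $L^2$ to $L^\infty$ is at most $1/\kappa$. A Neumann series therefore solves $\theta=as_\kappa+vHe_k+HW\theta$ uniquely, and
$$
\theta=as_\kappa+vHe_k+O\big(|a|k^{-4}+|v|k^{-5}\big)
$$
uniformly in $y$. Pair with $e_k$, and use $\|e_k\|=O(1/k)$ and $He_k=O(k^{-2})$. ∎

In all cases $\chi_1=O(1/k)$ and $\chi_2=O(k^{-3})$. Sharper values follow from (5).

Let $\Pr\ne1$, so that $|\kappa^2-\sigma_k^2|\asymp k^2$. Write $\kappa=m\pi+\tau$, with $m\equiv k\pmod 2$ and $|\tau|\le\pi$, and put $\xi=\kappa\sin(\tau/2)$. Green's formula against $s_\kappa$ has the same boundary term for $\phi$ and $\eta$, namely $\kappa(1-\cos\tau)+\alpha t_k\sin\tau$. Therefore
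$$
\langle s_\kappa,e_k\rangle=\frac{2n_kQ_k}{\kappa(\kappa^2-\sigma_k^2)(\kappa^2+\alpha^2)}\;\xi\Big(\xi+\alpha t_k\cos\frac\tau2\Big).\tag{19}
$$
The fraction has modulus $\asymp k^{-4}$, so $\chi_1=O(k^{-2})$. The same computation gives $\langle\cos\kappa y,e_k\rangle=O(k^{-2})$.

At $\nu=\lambda_k$ we have $\kappa^2+\alpha^2=\Pr Q_k$. The function
$$
-\frac{n_k}{Q_k}\Big(\frac{\phi}{\Pr-1}-\frac{\eta}{\Pr}\Big)
$$
solves $\theta''+\kappa^2\theta=-e_k$ and has Cauchy data $O(k^{-3})$ at $y=0$. It differs from $He_k$ by $O(k^{-3})$ multiples of $\cos\kappa y$ and $\sin\kappa y$. By (6),
$$
\chi_2=-\frac1{Q_k^2}\Big(\frac1{\Pr-1}+\frac{2\|\eta\|^2}{\Pr}\Big)+O(k^{-5}).\tag{20}
$$
The bracket vanishes only at $\Pr=2\|\eta\|^2/(1+2\|\eta\|^2)$. This gives one value for each parity, and both lie below $2/3$ because $\|\eta\|<1$.

Now let $\Pr=1$ and $\nu=\lambda_k$, so that $\kappa=\sigma_k$. With $z=\alpha t_k/\sigma_k$, we have $s_\kappa=-(z\phi+\phi'/\sigma_k)/(1+z^2)$. Since $\phi'$ and $e_k$ have opposite parity,
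$$
\langle s_\kappa,e_k\rangle=-\frac{z\,n_k\|\phi\|^2}{1+z^2}.\tag{21}
$$
This never vanishes and has modulus $\asymp k^{-2}$.

*Proof of Theorem 4.* (i) Suppose heating reaches the target. For $Y=(e_k,0)$, the vector $B^*Y$ is orthogonal to $(0,0,1)$. Estimate (13), with $s=\lambda_k$, then forces $\operatorname{dist}(\lambda_k,\{\nu_j\})\to0$. As $q_1>0$, there are $m(k)$ with $\lambda_k-\delta_{m(k)}\to-q_2$.

Thus $m(k)-k\sqrt{\Pr}\to0$, so $\sqrt{\Pr}$ is an integer. Then (7) gives $\gamma_0=\gamma_1=-q_2$, which is false because $t_0\ne t_1$.

(ii) By (10) the target is simple. We treat its two sequences in turn.

*Thermal poles.* At $\nu=\delta_m-q_2$, (18) gives
$$
\frac va=\frac{w\chi_1}{\nu-\lambda_k-w\chi_2}.
$$
These ratios are square-summable. For $\Pr\ne1$ this follows from $\chi_1=O(k^{-2})$ and (10), which also makes $\chi_2$ negligible in the denominator. For $\Pr=1$ the denominator is $-q_2-4\alpha t_k+o(1)$.

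Moreover $\kappa=m\pi+O(1/m)$. So the solutions are unique up to scale, can be scaled to be quadratically close to the thermal modes, and then have $c=O(1/m)$.

*Stokes poles.* At $\nu=\lambda_k$, (18) reads $a\chi_1+v\chi_2=0$. Take $v=1$. For $\Pr=1$, (21) gives $a=O(1/k)$, so $\psi=(e_k,0)+O(1/k)$ and $c=O(1/k)$.

For $\Pr\ne1$, whenever $\xi$ stays bounded we have $\tau=O(1/k)$ and
$$
\lambda_k-\delta_m=m^2\pi^2-\kappa^2=-4\xi+o(1).\tag{22}
$$
So (11) keeps $\xi$ away from $0$ and from $-\alpha t_k$, and (19) gives $|\chi_1|\ge C^{-1}k^{-4}(1+\xi^2)$ for large $k$. By (20), $|a|\le C/(1+\xi^2)$. Since $|\tau|\le\pi|\xi|/\kappa$, we get $a\tau=O(1/k)$, and hence
$$
\psi=\big(e_k,\ a\sin m\pi y\big)+O(1/k),\qquad c=O(1/k).
$$

*Sufficiency.* Let $\mathcal N$ send $(e_k,0)$ to $(0,a\sin m\pi y)$ for large $k$, and vanish on the other modes. For $\Pr=1$ put $\mathcal N=0$. The coefficients $a$ are bounded and each $m$ arises from boundedly many $k$, so $\mathcal N$ is bounded. Since $\mathcal N^2=0$, $I+\mathcal N$ is invertible. The map $\tilde e_j\mapsto\psi_j$ differs from it by a Hilbert–Schmidt operator, and Lemma 2(i) applies.

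*Necessity.* Let $\Pr\ne1$ be neither of the two values singled out by (20), and suppose (11) fails. By (19) and (22), $k^4\chi_1\to0$ and $\tau\to0$ along a subsequence, while $|\chi_2|\asymp k^{-4}$. Every nonzero solution at $\lambda_k$ then has $v/a\to0$, so its direction approaches that of $(0,\sin m\pi y)$. So does the direction of the solution at $\delta_m-q_2$. A Riesz basis cannot contain both families.

(iii) Take $q_1=q_2=0$. We first arrange (10), (11) when $\Pr\ne1$, and
$$
\lambda_k\ne\delta_m,\qquad \langle s_\kappa,e_k\rangle\ne0\ \text{ at }\nu=\lambda_k,\qquad\text{for all }k,m .\tag{23}
$$
For $\Pr=1$ these hold at every $\alpha$, by (4), (7) and (21).

For rational $\Pr\ne1$, the analytic functions $\gamma_i$ and $\gamma_i-4\alpha t_i$ of $\alpha$ are not constant. By (7), outside a countable set of $\alpha$ we have $0\notin\Omega$ and (11).

Formula (19) holds also for imaginary $\kappa$, with any $m\equiv k\pmod 2$, and its last factor is the Stokes characteristic function. So (23) can fail only if $\kappa^2=\Pr\sigma_k^2+(\Pr-1)\alpha^2$ equals some $m^2\pi^2$, $m\ge0$, or some $\sigma_{k'}^2$. In each such equation both sides are analytic in $\alpha$, and only $\kappa^2$ is unbounded. This excludes countably many further $\alpha$. Condition (10) follows from (23) and $0\notin\Omega$.

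Now use $\sqrt w\,\theta$ as the thermal variable. The plant becomes $\mathcal S+\sqrt w\,\mathcal K_0$ on a fixed space, with $\mathcal K_0$ bounded and self-adjoint. By Rellich's theorem [18, Ch. VII, Thm. 3.9], it has a complete family of eigenpairs analytic in the real parameter $\sqrt w$. The eigenvalue equation makes them analytic in the graph norm.

At $w=0$ the eigenvalues are distinct, and the thermal modes have nonzero wall flux. On a Stokes branch, the first-order temperature solves $\vartheta''+\kappa^2\vartheta=-e_k$ with Dirichlet conditions. Hence $\vartheta'(1)\sin\kappa=-\langle s_\kappa,e_k\rangle\ne0$.

Outside a countable set of $\mathrm{Ra}$, all eigenvalues are therefore simple and all wall fluxes are nonzero. The input $T_c$ then satisfies (A4) by itself, and Lemma 2(i) applies with that input only.

(iv) Combine (i) and (ii) with Lemma 3(i) and (iii), noting that $\Omega_0=\mathbb R$ for $\Pr\in\mathcal G$. ∎

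## VII. Conclusions

The two Fredholm inputs of [1] are necessary for almost every Prandtl number. For similarity to the target with generic shifts, they are not necessary in the two cases featured there, $\Pr=1$ and the simulated layer at $\Pr=7$. An input is added when gaps tend to zero, and a pair at a fixed distance costs nothing. Since three typical sequences meet only finitely often, further diffusing fields add no inputs.

The results are for the linearized layer on finitely many nonzero wavenumbers. The construction uses compactness and gives no explicit bound on the gains. How the conditioning of a one-input transformation grows with the Rayleigh number and the width of the band is not addressed here.

## Appendix: Proofs of supporting results

*Proof of Lemma 1.* Put $k_f=\rho/(\pi\sqrt{d_f})$. In the sequence $f$, at most two terms have $|k-k_f|<1$, and they contribute $O(\rho^2/g^2)$ to (12). The others satisfy $|s-\varsigma_j|\ge c|k-k_f|(k+k_f)$ and contribute $O(1)$. This proves (i).

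The same spacing holds for the $\nu_j$. In (ii), the terms with $k<k_f/2$ contribute $O(\rho^{-2})$. On the rest, $\rho\varepsilon_j\to0$ uniformly and $\sum|s-\nu_j|^{-2}$ is bounded.

For (iii), $\|(z-\mathcal S)^{-1}B\|\to0$ as $z\to+\infty$, by dominated convergence. The closed-loop resolvent is then
$$
\big[I-(z-\mathcal S)^{-1}(\mathcal K+BK)\big]^{-1}(z-\mathcal S)^{-1},
$$
and its adjoint is the resolvent of $\mathcal A^*+K^*B^*$ on $\mathcal D(\mathcal S)$. In the last assertion $K$ is bounded, and the closed-loop resolvent agrees with $R(z-\widetilde{\mathcal S})^{-1}R^{-1}$ on a basis. ∎

*Proof of Lemma 3.* (i) Each word occurs on an open dense set of irrationals. It also occurs almost everywhere, by the ergodicity of the Gauss map [17, Ch. 3]. The convergents $m_n/k_n$ of $x=\sqrt{\Pr}=[a_0;a_1,\dots]$ satisfy
$$
k_n(m_n-k_nx)=\frac{(-1)^{n+1}}{[a_{n+1};a_{n+2},\dots]+[0;a_n,\dots,a_1]} .
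$$
Prescribing a finite word around position $n$ brings the denominator arbitrarily close to any number in $[1,\infty)$. Each word occurs at arbitrarily late positions of both parities, since some longer word contains it twice at an odd distance.

So the left side accumulates at every point of $[-1,1]$. Multiplying $(m_n,k_n)$ by an even integer multiplies it by the square of that integer. Finally, $m^2-x^2k^2=k(m-kx)(m/k+x)$.

(ii) Fix $d>0$, $C>0$ and a compact interval in $(0,\infty)$. The set of $d'$ in the interval with $|dk^2-d'm^2|\le C$ for some $m$ consists of $O(k)$ intervals of length $O(k^{-2})$. The pairs $(d',d'')$ that both have this property therefore have measure $O(k^{-2})$. By Borel–Cantelli, almost every pair has it for only finitely many $k$. Take countably many $C$ and intervals, and apply Fubini's theorem to each triple of sequences.

(iii) Let $g_m$ be the distance in (10). The integral of $g_m^{-3/4}$ over a compact interval of $q_2$ is bounded uniformly in $m$. The same holds over a compact interval of $\Pr$, where $O(m)$ Stokes eigenvalues pass $\delta_m-q_2$, each with speed $\asymp m^2$. So $\sum(m^2g_m)^{-3/4}$ is finite almost everywhere, and this implies (10). ∎

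*Proof of Lemma 4.* Fix a large even integer $b$, and then a large $n_0$. For $n\ge n_0$ we build nested families of closed intervals of length $b^{-n}$ on which, for all $m$ and $i$,
$$
\begin{aligned}
|k(m-kx)|&\ge\tfrac1{20b}&&\text{for }1\le k^2<b^{n-1},&&\text{(a)}\\
|k(m-kx)-u_i(x)|&\ge b^{-2}&&\text{for }b^{n_0-1}\le k^2<b^{n-1}.&&\text{(b)}
\end{aligned}
$$
Start with an interval containing a fixed interior quadratic irrational $x_0$. Since $\inf|k(m-kx_0)|>0$, (a) holds on it for large $b$.

Cut an interval $I$ of level $n$ into $b$ equal pieces, and consider $b^{n-1}\le k^2<b^n$. A point violating (a) is within $|I|/20$ of $m/k$, and distinct such fractions are more than $|I|$ apart. At most two fractions matter, so at most $b/5+4$ pieces are lost. Fix $x_*$ in a surviving piece.

If $(m,k)$ violates (b) somewhere on $I$, then $|k(m-kx_*)|\le U$, where $U=\max_i\|u_i\|_\infty+2$. Applying (a) at $x_*$ to the reduced fraction gives $\gcd(m,k)^2\le20bU$.

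In a range $k_0\le k<2k_0$, these fractions lie within $U/k_0^2$ of $x_*$, and distinct ones are at least $1/(4k_0^2)$ apart. There are at most $8U+1$ of them. With $O(\log b)$ ranges, the number of offending pairs is $O(\sqrt b\log b)$, uniformly in $n$.

For large $n_0$, each function $k(m-kx)-u_i(x)$ has slope at most $-k^2/2$. It therefore violates (b) on an interval of length at most $4b^{-n-1}$, which meets at most six pieces. For large $b$, at least $b/2$ pieces survive both conditions, and we keep exactly $b/2$.

The resulting Cantor set satisfies (b) for all large $k$. By the mass distribution principle its dimension is at least $\log(b/2)/\log b$, which tends to one as $b\to\infty$. ∎

## References

[1] M. Krstic and E. Lavretsky, "Rayleigh–Bénard stabilization by Fredholm backstepping," arXiv:2610.15943, 2026.

[2] M. Krstic, "Fredholm backstepping with Heymann pre-feedback for linearized Navier–Stokes 2D channel," arXiv:2609.19331, 2026.

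[3] M. Krstic and I. Munteanu, "Fredholm backstepping for the linearized Cahn–Hilliard–Navier–Stokes channel," arXiv:2612.07808, 2026.

[4] J.-M. Coron and Q. Lü, "Fredholm transform and local rapid stabilization for a Kuramoto–Sivashinsky equation," *J. Differential Equations*, vol. 259, 2015.

[5] L. Gagnon, A. Hayat, S. Xiang, and C. Zhang, "Fredholm transformation on Laplacian and rapid stabilization for the heat equation," *J. Funct. Anal.*, vol. 283, 2022.

[6] A. Hayat and E. Loko, "Rapid stabilization of general linear systems with F-equivalence," arXiv:2603.04031, 2026.

[7] L. Gagnon, A. Hayat, S. Marx, S. Xiang, and C. Zhang, "Quantitative Fredholm backstepping and rapid stabilization," arXiv:2605.17941, 2026.

[8] L. Bhan, M. Krstic, and Y. Shi, "Rapid Fredholm stabilization of the Kuramoto–Sivashinsky equation with unrestricted, spatially-varying anti-diffusion," arXiv:2610.08764, 2026.

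[9] P. Brunovský, "A classification of linear controllable systems," *Kybernetika*, vol. 6, 1970.

[10] S.-H. Sun, "On spectrum distribution of completely controllable linear systems," *SIAM J. Control Optim.*, vol. 19, 1981.

[11] I. Lasiecka and R. Triggiani, "Finite rank, relatively bounded perturbations of semigroups generators, Part II," *Ann. Mat. Pura Appl.*, vol. 143, 1986.

[12] F. Luca and L. de Teresa, "Control of coupled parabolic systems and Diophantine approximations," *SeMA J.*, vol. 61, 2013.

[13] F. Ammar Khodja, A. Benabdallah, M. González-Burgos, and L. de Teresa, "Minimal time for the null controllability of parabolic systems: The effect of the condensation index of complex sequences," *J. Funct. Anal.*, vol. 267, 2014.

[14] J. Tang and H. H. Bau, "Stabilization of the no-motion state in Rayleigh–Bénard convection through the use of feedback control," *Phys. Rev. Lett.*, vol. 70, 1993.

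[15] Yu. V. Nesterenko, "Modular functions and transcendence questions," *Sb. Math.*, vol. 187, 1996.

[16] D. Kleinbock and B. Weiss, "Values of binary quadratic forms at integer points and Schmidt games," *Contemp. Math.*, vol. 631, 2015.

[17] M. Einsiedler and T. Ward, *Ergodic Theory with a View towards Number Theory*. Springer, 2011.

[18] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.
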